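\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Kh}{\widehat{K}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\numberwithin{lemma}{section}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\title{A short proof of Schwerdtfeger's limit theorems for a discrete ensemble with a wall and for tilings of a half-hexagon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schwerdtfeger found the local statistics of a discrete orthogonal polynomial ensemble with a repulsive wall, for analytic node densities and weights with a regular equilibrium measure, and applied them to random tilings of a half-hexagon. His proofs rest on the Riemann--Hilbert analysis of Baik, Kriecherbauer, McLaughlin and Miller. We prove his theorems, with a few slips in their statements corrected, under the same assumptions and with the same error terms. No asymptotic result on orthogonal polynomials is quoted. Lagrange interpolation and the Cauchy--Schwarz inequality bound the polynomials and their Cauchy transforms off the real axis, and the maximum principle turns these bounds into the sine, hard-wall sine and Airy kernels.
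\end{abstract}

\section{Introduction}
Let $X\subset(-b,b)$ be a set of $n$ nodes, symmetric about $0$. Let $w$ be a positive even weight on $X$, and let $Y$ be the set of positive nodes. We consider $k$ particles $x_1<\dots<x_k$ in $Y$ with the distribution
\begin{equation}\label{ensemble}
\frac1Z\prod_{i=1}^k x_i^2w(x_i)\prod_{1\le i<j\le k}\left(x_j^2-x_i^2\right)^2 .
\end{equation}
For $n=2N$ this is the ensemble $DOPE^{\rm sym}(N,k)$ of Schwerdtfeger \cite{Sch}. We allow odd $n$ as well. For distinct nodes, $R_m(x_1,\dots,x_m)$ denotes the probability that all of them are occupied. It is a determinant with kernel
\[
\Kh(x,y)-\Kh(x,-y),
\]
where $\Kh$ is the Christoffel--Darboux kernel of rank $2k$ for $w$.

The main result of \cite{Sch} describes $R_m$ as $n,k\to\infty$ proportionally. The assumptions, recalled in Section \ref{assumptions}, are that the node density and the potential are analytic and that the equilibrium measure is regular: it has finitely many bands with square root edges, and the variational inequalities are strict in the gaps. Then the correlations in a band are given, up to $O(1/n)$, by the kernels
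\[
S(\xi,\xi')=\frac{\sin\pi(\xi-\xi')}{\pi(\xi-\xi')},\qquad
S^0(\xi,\xi')=S(\xi,\xi')-S(\xi,-\xi'),
\]
away from the wall and at the wall, respectively. The gaps are frozen up to exponentially small errors, and the Airy kernel appears at the edges.

In \cite{Sch} all of this is deduced from the monograph \cite{BKMM}, where the orthogonal polynomials are analysed by the Riemann--Hilbert steepest descent method. That analysis involves contour deformations, a global model solution built from theta functions, local model solutions matched to it, and a small norm problem. It takes some eighty pages in the preprint version. Shorter arguments are known for parts of the result. Gorin \cite{Gor}, using a method of Borodin and Olshanski \cite{BO}, obtained the bulk limit for Hahn weights from their difference equation, without a rate. Nazarov, Nikitin and Selemenchuk \cite{NNS} gave a short way to transfer limits of $\Kh$ to ensembles with a wall, taking the limit of $\Kh$ as an input.

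We give a complete proof which does not use the results of \cite{BKMM}. It has three steps.
\begin{enumerate}
\item We discretise the equilibrium densities of particles and of holes, which gives two test polynomials (Lemma \ref{discretise}).
\item We insert them into two exact identities and apply Cauchy--Schwarz. This bounds the orthogonal polynomials and their Cauchy transforms off the real axis, with no loss in $n$ (Lemma \ref{apriori}).
\item By these bounds and the maximum principle, the polynomials differ locally from trigonometric or Airy functions by a bounded analytic matrix of determinant one. Such a matrix cancels from the Christoffel--Darboux formula up to the required error, so it never has to be computed (Lemma \ref{compare}).
\end{enumerate}

Several ingredients are borrowed. Discretising a potential at centres of mass is Totik's method \cite{Tot}; see \cite{BH} for a version with bounded error. The use of constrained equilibrium measures to bound polynomials of given discrete norm goes back to Rakhmanov \cite{Rak96,Rak07}. For the dual weight see Borodin \cite{Bor} and \cite{BKMM}. The matrix of polynomials and Cauchy transforms is that of Fokas, Its and Kitaev \cite{FIK}; its discrete form, and the removal of its poles by a trigonometric factor, are used in \cite{BKMM}. The Airy model and the cancellation of an analytic prefactor are familiar from \cite{DKMVZ}. Piorkowski \cite{Pio} used a priori estimates to avoid local model problems, whereas here they remove the global one. Our contribution is step 2 in this form, and the observation that it suffices for all the theorems.

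\medskip\noindent
\textbf{Outline of the paper:} Section \ref{tilings} states the results on tilings. Section \ref{correlations} collects the algebraic identities, and Section \ref{assumptions} the assumptions. The general theorems are stated in Section \ref{statements} and proved in Section \ref{proofs}. Section \ref{hexproofs} specialises them to the half-hexagon. The theorems carry the same numbers as in \cite{Sch}, and the corrections to the printed statements are explained in remarks.

\section{Random tilings of the half-hexagon}\label{tilings}
A lozenge tiling of the $(k,R)$-half-hexagon is equivalent to a family of $k$ non-intersecting paths with $2R$ steps $\pm\frac12$, which start and end at the heights $\frac12,\frac32,\dots,k-\frac12$ and stay positive. We choose the family uniformly at random and look at it after $\ell\le R$ steps. Put $n=2k+\ell$ and $n'=2k+2R-\ell$. We take the following enumeration result as known.

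\begin{fact}[Lemma 2.2 in \cite{FN}]\label{law}
The heights after $\ell$ steps have the distribution \eqref{ensemble} with $X=\{-\frac{n-1}2,-\frac{n-3}2,\dots,\frac{n-1}2\}$ and
\[
1/w(z)=\Gamma\left(\tfrac{n+1}2-z\right)\Gamma\left(\tfrac{n+1}2+z\right)\Gamma\left(\tfrac{n'+1}2-z\right)\Gamma\left(\tfrac{n'+1}2+z\right).
\]
\end{fact}

Fix $\lambda>0$ and $\tau\in(-\sqrt3\lambda/2,0]$ with $\tau\ne\tau_0:=-\sqrt3\lambda^2/(2(2+\lambda))$. Let $k\to\infty$ with
\begin{equation}\label{regime}
R=\lambda k+O(1),\qquad \ell=(\lambda+2\tau/\sqrt3)k+O(1),
\end{equation}
and divide all heights by $k$. Define
\[
a=1+\frac\lambda2-\frac\tau{\sqrt3},\qquad b=1+\frac\lambda2+\frac\tau{\sqrt3},\qquad
\beta=\sqrt{(1+\lambda)\left(1-\frac{4\tau^2}{3\lambda^2}\right)},
\]
and $s_a=\frac\lambda2(1+\tau/\tau_0)$, $s_b=\frac\lambda2(1-\tau/\tau_0)$. The vertical line with abscissa $\tau$ meets the inscribed ellipse at height $\beta$ and leaves the half-hexagon at height $b$. The limiting density of paths on this line is
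\begin{equation}\label{density}
q(x)=\begin{cases}
\frac1\pi\arg\left(s_a+i\sqrt{\beta^2-x^2}\right)+\frac1\pi\arg\left(s_b+i\sqrt{\beta^2-x^2}\right),&|x|<\beta,\\
0,&\beta\le|x|\le b,\ \tau>\tau_0,\\
1,&\beta\le|x|\le b,\ \tau<\tau_0,
\end{cases}
\end{equation}
with arguments in $(0,\pi)$. This is the function $2H(\tau,x)$ of \cite{Sch}, whose four arctangents combine in pairs by the subtraction formula.

\begin{theorem}\label{hex}
Assume \eqref{regime} with $\tau\neq\tau_0$, and put $\rho\equiv1/(2b)$ and $\sigma=\rho q$. The rescaled heights satisfy:
\begin{enumerate}
\item the conclusion of Theorem \ref{band} at every $x_0\in[0,\beta)$;
\item the conclusions of Theorems \ref{edge} and \ref{tw} at $\beta$;
\item the conclusion of Theorem \ref{gap} on every closed interval $J\subset(\beta,b]$.
\end{enumerate}
In 2 and 3 the void case applies if $\tau>\tau_0$, and the saturated case if $\tau<\tau_0$. If nodes $y_k$ tend to $x\in(0,b]$, then $R_1(y_k)\to q(x)$. The error is $O(1/k+|y_k-x|)$ for $x<\beta$, and is exponentially small uniformly on each such $J$.
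\end{theorem}

For $0<q<1$ and integers $i,j\ge0$ put
\begin{equation}\label{wallkernel}
{\cal S}^0_{ij}(q)=\frac{\sin\pi q(i-j)}{\pi(i-j)}-\frac{\sin\pi q(i+j+1)}{\pi(i+j+1)},
\end{equation}
the first term being $q$ if $i=j$. Let $\mathbb B(s)=\{j\ge0: j+\frac12<s\}$.

\begin{theorem}\label{hexwall}
In the setting of Theorem \ref{hex} let $\ell$ be even, and let ${\cal S}^0={\cal S}^0(q(0))$. For a fixed finite set $\mathbb B$ of non-negative integers, the probability that exactly $m$ of the nodes $(j+\frac12)/k$, $j\in\mathbb B$, lie on paths is
\[
\frac1{m!}\left(-\frac{\dd}{\dd t}\right)^m\det\left(\mathbb I-t\,{\cal S}^0|_{\mathbb B}\right)\Big|_{t=1}+O(1/k).
\]
The probability that the lowest path has height at least $s/k$ tends to $\det(\mathbb I-{\cal S}^0|_{\mathbb B(s)})$.
\end{theorem}

\noindent
\textbf{Remark.} In \cite{Sch} the regime is described as $R/k\to\lambda$, but the general assumptions applied there require the bounded deviations in \eqref{regime}. They are needed for errors $O(1/k)$, because $q$ varies with $\lambda$ and $\tau$. See also the remark at the end of Section \ref{hexproofs}.

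\section{Correlation functions}\label{correlations}
Let $p_0,\dots,p_{n-1}$ be the orthonormal polynomials for the norm $\|p\|_w^2=\sum_{x\in X}p(x)^2w(x)$, with positive leading coefficients. Since $w$ is even, $p_j$ has the parity of $j$. For $0<d<n$ put
\[
\Kh(x,y)=\sqrt{w(x)w(y)}\sum_{j<d}p_j(x)p_j(y),\qquad K^\pm(x,y)=\Kh(x,y)\pm\Kh(x,-y).
\]
Thus $K^+$ and $K^-$ are twice the parts of the sum with $j$ even and $j$ odd. They are positive semidefinite, and $K^\pm(x,x)\le2\Kh(x,x)$.

Let $\Pi(z)=\prod_{x\in X}(z-x)$. The \emph{dual weight} is $w^*=1/(w\,\Pi'^2)$. We write $\Kh_*$ and $K^\pm_*$ for the kernels formed with $w^*$ and $n-d$ in place of $w$ and $d$.

We use the following standard facts \cite[Ch.~5]{For}. If $f_1,\dots,f_k$ are real orthonormal functions on a finite set, then $\det(f_i(x_j))^2$ is a probability distribution on $k$-subsets. Its correlation functions are $\det(K(x_i,x_j))$ with $K(x,y)=\sum_if_i(x)f_i(y)$. By inclusion--exclusion, the holes (unoccupied points) have the kernel $\mathbb I-K$, and
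\begin{equation}\label{count}
\Prob(\text{exactly $m$ particles in }B)=\frac1{m!}\left(-\frac{\dd}{\dd t}\right)^m\det(\mathbb I-tK|_B)\Big|_{t=1}.
\end{equation}
The first half of the next theorem is attributed to Forrester in \cite{Sch}. The second half is the duality of \cite{Bor}.

\begin{theorem}\label{kernels}
Let $d=2k<n$. The particles of the ensemble \eqref{ensemble} have the correlation kernel $K^-$. The holes in $Y$ have the correlation kernel $K^+_*$ if $n$ is even, and $K^-_*$ if $n$ is odd.
\end{theorem}

\begin{proof}
The functions $f_i=\sqrt{2w}\,p_{2i-1}$, $1\le i\le k$, are orthonormal on $Y$. By Vandermonde's formula, \eqref{ensemble} is proportional to $\det(f_i(x_j))^2$. This gives the first claim.

Put $\epsilon=\sgn\Pi'$. By Lagrange interpolation, $\sum_{x\in X}g(x)/\Pi'(x)=0$ for every polynomial $g$ of degree at most $n-2$. Hence the subspaces $\{\sqrt w\,p:\deg p<d\}$ and $\{\epsilon\sqrt{w^*}\,p:\deg p<n-d\}$ of $\ell_2(X)$ are orthogonal complements. In other words,
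\[
\delta_{xy}-\Kh(x,y)=\epsilon(x)\epsilon(y)\Kh_*(x,y).
\]
As $\epsilon(-y)=(-1)^{n-1}\epsilon(y)$, we get for $x,y\in Y$
\[
\delta_{xy}-K^-(x,y)=\epsilon(x)\epsilon(y)\left(\Kh_*(x,y)+(-1)^n\Kh_*(x,-y)\right).
\]
The signs $\epsilon$ cancel in determinants.
\end{proof}

Let $a_d=\sum_{x\in X}xp_d(x)p_{d-1}(x)w(x)$, so that $0<a_d\le b$. Define the column vectors
\[
P(z)=\sqrt{a_d}\begin{pmatrix}p_d(z)\\p_{d-1}(z)\end{pmatrix},\qquad Q(z)=\sum_{x\in X}\frac{P(x)w(x)}{z-x}.
\]
The Christoffel--Darboux formula reads
\begin{equation}\label{CD}
\sum_{j<d}p_j(x)p_j(y)=\frac{\det(P(x),P(y))}{x-y}.
\end{equation}
Here and below such quotients are extended to $x=y$ by continuity. It follows that
\begin{equation}\label{detone}
\det(P(z),Q(z))=\sum_{j<d}p_j(z)\sum_{x\in X}p_j(x)w(x)=1 .
\end{equation}

\section{Analytic assumptions}\label{assumptions}
We recall the assumptions of \cite[Section 4]{Sch}. In the notation used there, $\rho=\rho^0$ and $\sigma=c\,d\mu^c_{\min}/dx$. For a bounded density $\nu$ on $[-b,b]$ we write
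\[
U_\nu(z)=\int\log|z-t|\,\nu(t)\,\dd t .
\]

\subsection{Basic assumptions}
\subsubsection*{The nodes}
There is an even, positive, real-analytic probability density $\rho$ on $[-b,b]$ such that $X$ consists of the $n$ points $x$ with $n\int_{-b}^x\rho\in\frac12+\mathbb Z$.

\subsubsection*{The weight function}
The weight is even and has the form
\begin{equation}\label{weight}
w(x)=\frac{e^{-nV(x)-\eta_n(x)}}{|\Pi'(x)|}.
\end{equation}
Here $V$ and $\eta_n$ are real on the real axis and analytic in a fixed complex neighbourhood of $[-b,b]$, in which the $\eta_n$ are uniformly bounded.

\subsubsection*{The number of particles}
We have $2k=cn+O(1)$ with a fixed $c\in(0,1)$.

\subsection{The equilibrium measure}\label{equilibrium}
The equilibrium density $\sigma$ satisfies $0\le\sigma\le\rho$ and $\int\sigma=c$. With the Lagrange multiplier $l$ of the energy problem, put
\[
\Phi=V+U_\rho-2U_\sigma-l\quad\text{on }[-b,b].
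\]
Multiplying $w$ by a constant, we may take $l=0$. There are finitely many open intervals, the \emph{bands}, with disjoint closures in $(-b,b)$. The remaining open intervals are the \emph{gaps}. We assume the following, and use no other property of $\sigma$.
\begin{itemize}
\item In a band, $\sigma$ is continuous, $0<\sigma<\rho$ and $\Phi=0$.
\item A gap is either a \emph{void}, where $\sigma=0$ and $\Phi>0$, or a \emph{saturated region}, where $\sigma=\rho$ and $\Phi<0$.
\item As $x$ tends from inside a band to an end point $\beta$, we have $\sigma(x)\sim B|x-\beta|^{1/2}$ if the adjacent gap is a void, and $\rho(x)-\sigma(x)\sim B|x-\beta|^{1/2}$ if it is saturated. Here $0<B=B(\beta)<\infty$.
\end{itemize}
It is no restriction that bands and gaps alternate. If a void touched a saturated region at $x_0$, then $\Phi(x)\sim2\rho(x_0)|x-x_0|\log|x-x_0|$ would be negative on the side of the void.

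\smallskip\noindent
\textbf{Remark.} Our proofs need less than is assumed after \eqref{weight}. It suffices that $V$ is continuous on $[-b,b]$, that $\max_X|\eta_n|=o(n)$, and that analyticity and uniform boundedness hold in a fixed complex neighbourhood of $\{\Phi=0\}$. We work with this weaker assumption, because the central line $\tau=0$ of the half-hexagon requires it. It implies
\begin{equation}\label{onesided}
n\Phi+\eta_n\ge-C\ \text{ at nodes with }\Phi\ge0,\qquad n\Phi+\eta_n\le C\ \text{ at nodes with }\Phi\le0 .
\end{equation}

\section{Statement of asymptotic results}\label{statements}
The assumptions of Section \ref{assumptions} are in force in all five theorems. The integer $m$ is fixed, and $x_1,\dots,x_m$ are distinct nodes in $Y$.

\begin{theorem}\label{band}
Let $x_0\ge0$ lie in a band, and write $x_j=x_0+\xi_j/(n\sigma(x_0))$. If $x_0>0$, then uniformly for $\xi_1,\dots,\xi_m$ in a bounded set
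\[
R_m(x_1,\dots,x_m)=\left(\frac{\sigma(x_0)}{\rho(x_0)}\right)^m\det\big(S(\xi_i,\xi_j)\big)_{i,j\le m}+O(1/n).
\]
If $x_0=0$, the same holds with $S^0$ in place of $S$.
\end{theorem}

\begin{theorem}\label{wall}
Let $n$ be even, let $0$ lie in a band, and put ${\cal S}^0={\cal S}^0(\sigma(0)/\rho(0))$. Write $Y=\{y_0<y_1<\dots\}$. For a fixed finite set $\mathbb B$ of non-negative integers, the probability that exactly $m$ of the nodes $y_j$, $j\in\mathbb B$, are occupied is
\[
\frac1{m!}\left(-\frac{\dd}{\dd t}\right)^m\det\left(\mathbb I-t\,{\cal S}^0|_{\mathbb B}\right)\Big|_{t=1}+O(1/n).
\]
For $s\notin\frac12+\mathbb Z$ the leftmost particle satisfies
\[
\Prob\left(x_{\min}\ge\frac s{n\rho(0)}\right)\longrightarrow\det\left(\mathbb I-{\cal S}^0|_{\mathbb B(s)}\right).
\]
\end{theorem}

\noindent
\textbf{Remark.} The kernel \eqref{wallkernel} is printed in \cite{Sch} with $i+j$ instead of $i+j+1$. This would leave $y_0$ empty in the limit, contrary to Theorem \ref{band}. The half-integers $s$ are not excluded in \cite{Sch}. They are the jumps of the limit law, where the probability depends on which side of $s/(n\rho(0))$ the nearest node lies.

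\begin{theorem}\label{gap}
Let $J\subset[-b,b]$ be a closed interval. If $\Phi>0$ on $J$, in particular if $J$ lies in a void, there is $\gamma=\gamma(J)>0$ such that uniformly for $x_1,\dots,x_m\in J$
\[
R_m(x_1,\dots,x_m)=O(n^{-m}e^{-m\gamma n}).
\]
If $\Phi<0$ on $J$, in particular if $J$ lies in a saturated region, then likewise
\[
R_m(x_1,\dots,x_m)=1+O(n^{-1}e^{-\gamma n}).
\]
\end{theorem}

For a right band end point $\beta>0$ put
\[
\kappa=(\pi B(\beta))^{2/3},\qquad \varepsilon_n=\frac{\kappa}{\rho(\beta)\,n^{1/3}} .
\]
Our $B(\beta)$ is the quantity $cB_\beta$ of \cite{Sch} at a void, and $(1-c)\overline B_\beta$ at a saturated region. The Airy kernel is
\[
A(\xi,\xi')=\frac{\Ai(\xi)\Ai'(\xi')-\Ai'(\xi)\Ai(\xi')}{\xi-\xi'}=\int_0^\infty\Ai(\xi+t)\Ai(\xi'+t)\,\dd t ,
\]
see \cite{TW} for the second form.

\begin{theorem}\label{edge}
Let $\beta>0$ be a right band end point, and put $\xi_j=\kappa n^{2/3}(x_j-\beta)$. There is $r>0$ such that for each $M>0$ the following holds uniformly for $x_1,\dots,x_m\in[\beta-Mn^{-2/3},\beta+r]$. If the adjacent gap is a void, then
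\[
R_m(x_1,\dots,x_m)=\varepsilon_n^m\det\big(A(\xi_i,\xi_j)\big)_{i,j\le m}+O(n^{-(m+1)/3}).
\]
If it is saturated, then
\[
R_m(x_1,\dots,x_m)=1-\varepsilon_n\sum_{j=1}^mA(\xi_j,\xi_j)+O(n^{-2/3}).
\]
\end{theorem}

\noindent
\textbf{Remark.} The window in \cite{Sch} ends at $\beta+Mn^{-1/2}$ (the sign is misprinted in the theorem there), so it is contained in ours.

\begin{theorem}\label{tw}
Let $\beta$ be the rightmost band end point. Let $x_{\max}$ be the rightmost particle if $(\beta,b)$ is a void, and the rightmost hole if it is saturated. Then for every real $s$
\[
\Prob\left(x_{\max}\le\beta+\frac s{\kappa n^{2/3}}\right)\longrightarrow\det\left(\mathbb I-A|_{[s,\infty)}\right).
\]
\end{theorem}

\section{Proofs of the asymptotic results}\label{proofs}
Throughout, $n$ is large and constants do not depend on $n$. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$. Put $\sigma^*=\rho-\sigma$. Passing from $(w,d)$ to $(w^*,n-d)$ replaces $V,\eta_n,\Phi,\sigma,c$ by $-V,-\eta_n,-\Phi,\sigma^*,1-c$. This preserves the assumptions and exchanges voids with saturated regions. We estimate both kernels $K^\pm$ for any integer $d=cn+O(1)$, even or odd. By Theorem \ref{kernels}, each estimate then applies to holes as well as to particles.

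Call a sequence of functions $f=f_n$ on a bounded subset of $\mathbb C$ \emph{tame} if
\[
|f(z)|\le C|\im z|^{-C}
\]
at all non-real points, for some integer $C$. The values may be numbers, vectors or matrices. Sums and products of tame functions are tame. The following device is classical.

\begin{lemma}\label{max}
If $f$ is analytic and tame on a closed disc with real centre, then $f$ and $f'$ are $O(1)$ on the concentric disc of half the radius.
\end{lemma}

\begin{proof}
On the boundary circle $|z-x_0|=r$ we have $|r^2-(z-x_0)^2|=2r|\im z|$. Apply the maximum principle to $(r^2-(z-x_0)^2)^Cf(z)$, and then Cauchy's estimate.
\end{proof}

We now construct the test polynomials. In the next two lemmas $|z|\le b+1$.

\begin{lemma}\label{discretise}
Let $\nu$ be $\sigma$ or $\sigma^*$, and let $L=n\int\nu+O(1)$ be an integer. There is a real polynomial $T$ of degree $L$ which vanishes at all nodes in the gaps where $\nu=\rho$, such that $Te^{-nU_\nu}=O(1)$ and $e^{nU_\nu}/T$ is tame. Moreover
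\begin{equation}\label{Pi}
|\Pi(z)|\asymp\min\{1,n\dist(z,X)\}\,e^{nU_\rho(z)}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The zeros.} Add to $n\nu$ a bounded constant on the middle third of each band. Call the result $f$, and let $F(x)=\int_{-b}^xf$. Choosing the constants from left to right, we arrange that
\begin{itemize}
\item $F$ is an integer on each gap where $\nu=0$,
\item $F(x)-n\int_{-b}^x\rho$ is an integer on each gap where $\nu=\rho$,
\item $F(b)=L$.
\end{itemize}
The condition for the first gap is automatic, and that for the last gap follows from $F(b)=L$. We have $f\asymp n\nu$ and $U_f=nU_\nu+O(1)$.

Cut the support of $f$ into $L$ consecutive intervals $I_j$ of $f$-mass one, called cells. At a node in a gap where $\nu=\rho$ we have $F\in\frac12+\mathbb Z$, so the node is the median of its cell. Let $t_j$ be this node for such a cell, and the centre of mass of $f$ on $I_j$ for every other cell. Put $T(z)=\prod_j(z-t_j)$ and $e_j=|\int_{I_j}(t-t_j)f(t)\,\dd t|$. If $t_j$ is a centre of mass, then $e_j=0$. Otherwise $e_j=O(n^{-2})$, since $\rho$ is Lipschitz, except for boundedly many cells which contain a band end point and have $e_j=O(1/n)$. Hence $\sum e_j=O(1/n)$. For $f=n\rho$, with the nodes as the $t_j$, we get $T=\Pi$ and the same bound on $\sum e_j$. In all cases
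\[
\log|T(z)|-U_f(z)=\sum_jD_j,\qquad D_j=\int_{I_j}\log\frac{|z-t_j|}{|z-t|}\,f(t)\,\dd t .
\]

\emph{The cells.} We sum over each of the finitely many components of the support separately. Fix one. Let $r_j=1,2,\dots$ be the rank of $I_j$, counted from an end of the component at which the density vanishes. Take the smaller rank if there are two such ends, and $r_j=n$ if there is none. The mass within distance $t$ of such an end is $\asymp nt^{3/2}$, and away from such ends $f\asymp n$. Therefore
\begin{equation}\label{cells}
|I_j|\asymp n^{-2/3}r_j^{-1/3},\qquad |I_j|\ge\frac1{Cn},\qquad f\le\frac C{|I_j|}\ \text{ on }I_j,\qquad\sum_jr_j^{-2}\le C .
\end{equation}

\emph{Distant cells.} Let $I_i$ be a cell of the component nearest to $z$, and let $|j-i|\ge2$. Put $g_j=\min\{|j-i|-1,r_j\}$. The $g_j$ cells next to $I_j$ on the side of $I_i$ have rank at most $2r_j$, so $\dist(z,I_j)\ge g_j|I_j|/C$. Taylor's formula for $\log|z-t|$ at $t=t_j$ gives
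\[
|D_j|\le\frac{e_j}{\dist(z,I_j)}+\frac{|I_j|^2}{\dist(z,I_j)^2}\le C\left(ne_j+g_j^{-2}\right).
\]
The sum of these terms is $O(1)$.

\emph{Near cells.} For the at most three remaining cells we use
\[
\int_{I_j}\log|z-t|\,f(t)\,\dd t=\log\big(|z-t_j|+|I_j|\big)+O(1).
\]
This is clear if $|z-t_j|\ge2|I_j|$. Otherwise it follows from $f\le C/|I_j|$ and the local integrability of the logarithm.

Altogether $|T(z)|e^{-U_f(z)}$ is comparable to a product of boundedly many factors
\[
\frac{|z-t_j|}{|z-t_j|+|I_j|},
\]
each of which lies between $|\im z|/C$ and $1$. This proves the claims on $T$. For $\Pi$, the lengths of the cells and the spacings of the nodes are $\asymp1/n$. The factor of the nearest node is $\asymp\min\{1,n\dist(z,X)\}$ and the others are $\asymp1$. This is \eqref{Pi}.
\end{proof}

Letting $z$ tend to a node $x$ in \eqref{Pi} gives $|\Pi'(x)|\asymp ne^{nU_\rho(x)}$. Hence
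\begin{equation}\label{wsize}
w(x)e^{2nU_\sigma(x)}\asymp n^{-1}e^{-n\Phi(x)-\eta_n(x)},\qquad x\in X.
\end{equation}
The next lemma is all the global information we need about the orthogonal polynomials.

\begin{lemma}\label{apriori}
The functions $pe^{-nU_\sigma}$ with $\deg p\le d$ and $\|p\|_w\le1$ are tame, uniformly in $p$. In particular $Pe^{-nU_\sigma}$ is tame. So is $Qe^{nU_\sigma}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{discretise} to get $T$ of degree $d-1$ for $\sigma$, and $T^*$ of degree $n-1-d$ for $\sigma^*$. The polynomial $T$ vanishes at the nodes with $\Phi<0$. At all other nodes $T^2w\le C/n$, by \eqref{wsize} and \eqref{onesided}. Thus $\|T\|_w=O(1)$, and by duality $\|T^*\|_{w^*}=O(1)$. Now
\[
\frac{p(z)T^*(z)}{\Pi(z)}=\sum_{x\in X}\frac{p(x)T^*(x)}{\Pi'(x)(z-x)},\qquad
T(z)Q(z)=\sum_{x\in X}\frac{T(x)P(x)w(x)}{z-x}.
\]
The first identity is Lagrange interpolation. The second holds because $(T(z)-T(x))/(z-x)$ has degree $d-2$ in $x$, and so is orthogonal to both entries of $P$. Since $1/|\Pi'|=\sqrt{ww^*}$, Cauchy--Schwarz bounds both sums by $C/|\im z|$. Using $|\Pi|\le Ce^{nU_\sigma+nU_{\sigma^*}}$ we obtain
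\[
|p|e^{-nU_\sigma}\le\frac C{|\im z|}\,\frac{e^{nU_{\sigma^*}}}{|T^*|},\qquad
|Q|e^{nU_\sigma}\le\frac C{|\im z|}\,\frac{e^{nU_\sigma}}{|T|},
\]
and the right-hand sides are tame.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Let $\Phi>0$ on $J$. Then $J$ is disjoint from the support of $\sigma$, so on a small disc around any point of $J$ we have $U_\sigma=\re g$ with $g$ analytic. Lemmas \ref{apriori} and \ref{max}, applied to $pe^{-ng}$, give $|p|\le Ce^{nU_\sigma}$ on $J$ whenever $\deg p\le d$ and $\|p\|_w\le1$. Now $\Kh(x,x)$ is the maximum of $w(x)p(x)^2$ over $\deg p<d$ and $\|p\|_w\le1$. So \eqref{wsize} yields
\begin{equation}\label{gapbound}
K^\pm(x,x)\le Cn^{-1}e^{-n\Phi(x)-\eta_n(x)},\qquad x\in J\cap X .
\end{equation}
This bound holds on any closed interval $J\subset[-b,b]$ disjoint from the support of $\sigma$. Hadamard's inequality $R_m\le\prod_jK^-(x_j,x_j)$ gives the first claim, with $\gamma=\frac12\min_J\Phi$. If $\Phi<0$ on $J$, the dual form of \eqref{gapbound} bounds the probability of a hole at each $x_j$. A union bound gives the second claim.
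\end{proof}

We turn to the local analysis. Let $x_0\ge0$ be a point of a band, or a band end point adjacent to a void. Let $\Delta$ be a sufficiently small closed disc centred at $x_0$, independent of $n$. On $\Delta$ define
\[
\theta(z)=\pi n\int_z^b\rho,\qquad\varphi=\re V+U_\rho-\frac{|\im\theta|}n,\qquad h=U_\sigma-\frac\varphi2 .
\]
The functions $\varphi$ and $h$ do not depend on $n$ and are even in $\im z$. On the real diameter $h=-\Phi/2\le0$. The function $\varphi$ is harmonic, because $U_\rho$ and $|\im\theta|/n$ both have the Laplacian $2\pi\rho(x)\,\dd x$. In particular $\partial_y\varphi=0$ on the diameter. Since $\partial_yU_\sigma$ is $\pi$ times the Poisson integral of the continuous function $\sigma$, we get
\begin{equation}\label{normal}
\partial_yh(z)\longrightarrow\pi\sigma(x)\qquad\text{as }z\to x\in\mathbb R,\ \im z>0 .
\end{equation}
The corresponding limit for $|\im\theta|/n$ is $\pi\rho(x)$, and $\sigma(x_0)<\rho(x_0)$. Integrating in $y$ shows that, for $\Delta$ small,
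\begin{equation}\label{hbound}
nh\le|\im\theta|\quad\text{on }\Delta .
\end{equation}

Call $(u,v)$ an \emph{admissible pair} if $u,v:\Delta\to\mathbb C^2$ are analytic and real on the real axis, $\det(u,v)=1$, and
\[
e^{-nh}u\quad\text{and}\quad e^{nh}(v-iu)\quad\text{are tame on the upper half of }\Delta .
\]
Any such pair determines the kernel.

\begin{lemma}\label{compare}
Let $(u_0,v_0)$ be an admissible pair. For nodes $x,y$ in the concentric disc of half the radius of $\Delta$,
\begin{equation}\label{local}
\Kh(x,y)=\frac{\det(u_0(x),u_0(y))}{\pi n\sqrt{\rho(x)\rho(y)}\,(x-y)}+O\left(\frac{|u_0(x)|\,|u_0(y)|}n\right).
\end{equation}
If $x_0>0$, the same formula holds for $K^\pm$.
\end{lemma}

\begin{proof}
We first build an admissible pair from $P$ and $Q$. The zeros of $\cos\theta$ in $\Delta$ are the nodes, and there $\sin\theta=\sgn\Pi'$. As $\theta/n$ is a fixed conformal map near $x_0$,
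\begin{equation}\label{cos}
|\cos\theta(z)|\asymp\min\{1,n\dist(z,X)\}\,e^{|\im\theta(z)|}.
\end{equation}
Hence $\omega=e^{-nV-\eta_n}\cos\theta/\Pi$ is analytic without zeros on $\Delta$, and $|\omega|\asymp e^{-n\varphi}$ by \eqref{Pi}. At a node, $\omega=\pi n\rho w>0$ and $\omega\tan\theta$ has the residue $w$. So $Q-P\omega\tan\theta$ has no poles, and
\[
u=P\sqrt\omega,\qquad v=\frac{Q-P\omega\tan\theta}{\sqrt\omega}
\]
are analytic and real on the real axis. By \eqref{detone}, $\det(u,v)=1$. By Lemma \ref{apriori}, $e^{-nh}u$ and $e^{nh}Q/\sqrt\omega$ are tame. In the upper half disc $\im\theta<0$ and $\tan\theta+i=ie^{-i\theta}/\cos\theta$, so $e^{2nh}(\tan\theta+i)$ is tame there by \eqref{hbound} and \eqref{cos}. Since
\[
v-iu=Q/\sqrt\omega-(\tan\theta+i)u,
\]
the pair $(u,v)$ is admissible.

Now consider the analytic matrix $E=(u,v)(u_0,v_0)^{-1}$, which has determinant one. Applying the same column operations to both factors gives
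\[
E=\left(e^{-nh}u,\ e^{nh}(v-iu)\right)\left(e^{-nh}u_0,\ e^{nh}(v_0-iu_0)\right)^{-1}.
\]
Both matrices in brackets are tame in the upper half disc and have determinant one. So $E$ is tame there, and on all of $\Delta$ because $E(\bar z)=\overline{E(z)}$. By Lemma \ref{max}, $E$, $E^{-1}$ and $E'$ are $O(1)$ on the smaller disc. Therefore $E(x)^{-1}E(y)=\mathbb I+O(|x-y|)$. As $u=Eu_0$,
\[
\frac{\det(u(x),u(y))}{x-y}=\frac{\det\left(u_0(x),E(x)^{-1}E(y)u_0(y)\right)}{x-y}
=\frac{\det(u_0(x),u_0(y))}{x-y}+O\big(|u_0(x)||u_0(y)|\big).
\]
At the nodes $\sqrt w\,P=u/\sqrt{\pi n\rho}$, so \eqref{CD} gives \eqref{local}.

Finally $|P(-y)|=|P(y)|$ by parity, and \eqref{CD} shows that
\[
|\Kh(x,-y)|\le\frac{C|u_0(x)||u_0(y)|}{n(x+y)}.
\]
For $x_0>0$ this is absorbed by the error term.
\end{proof}

It remains to write down one admissible pair in a band and one at an edge.

\begin{proof}[Proof of Theorems \ref{band} and \ref{wall}]
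Let $x_0$ lie in a band. Then $h$ is harmonic in the upper half disc and vanishes on the diameter. By Schwarz reflection, $nh=\im\psi$ in the upper half disc, with $\psi$ analytic on $\Delta$ and real on the diameter. By \eqref{normal}, $\psi'=\pi n\sigma$ on the diameter. Take
\[
u_0=\begin{pmatrix}\sin\psi\\\cos\psi\end{pmatrix},\qquad v_0=\begin{pmatrix}-\cos\psi\\\sin\psi\end{pmatrix},\qquad\text{so that}\quad v_0-iu_0=-e^{i\psi}\begin{pmatrix}1\\i\end{pmatrix}.
\]
This pair is admissible, and Lemma \ref{compare} gives
\begin{equation}\label{sine}
\Kh(x,y)=\frac{\sin\left(\pi n\int_y^x\sigma\right)}{\pi n\sqrt{\rho(x)\rho(y)}\,(x-y)}+O(1/n).
\end{equation}
Let $x=x_0+\xi/(n\sigma(x_0))$ and $y=x_0+\xi'/(n\sigma(x_0))$ with $\xi,\xi'$ bounded. Then $n\int_y^x\sigma=(\xi-\xi')(1+O(1/n))$, so $\Kh(x,y)=qS(\xi,\xi')+O(1/n)$ with $q=\sigma(x_0)/\rho(x_0)$. If $x_0>0$, the same holds for $K^-$. If $x_0=0$, we apply it to $(x,y)$ and to $(x,-y)$ and get $K^-(x,y)=qS^0(\xi,\xi')+O(1/n)$. Taking determinants proves Theorem \ref{band}.

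For even $n$ and $x_0=0$, the node $y_j$ has $\xi=q(j+\frac12)+O(1/n)$. Hence $K^-(y_i,y_j)={\cal S}^0_{ij}(q)+O(1/n)$, and \eqref{count} gives the first claim of Theorem \ref{wall}. For $s\notin\frac12+\mathbb Z$ and large $n$, the nodes of $Y$ below $s/(n\rho(0))$ are the $y_j$ with $j\in\mathbb B(s)$. So the second claim is the case $m=0$.
\end{proof}

At the edge we use the following textbook properties of the Airy functions.

\begin{fact}[Sections 9.2 and 9.7 in \cite{DLMF}]\label{airy}
We have $\Ai\Bi'-\Ai'\Bi=1/\pi$ and $\Bi(\zeta)-i\Ai(\zeta)=2e^{-\pi i/6}\Ai(e^{-2\pi i/3}\zeta)$. For $|\arg\zeta|\le\pi$,
\[
(1+|\zeta|)^{1/4}|\Ai(\zeta)|+(1+|\zeta|)^{-1/4}|\Ai'(\zeta)|\le C\exp\left(-\tfrac23\re\zeta^{3/2}\right).
\]
\end{fact}

\begin{proof}[Proof of Theorem \ref{edge}]
First let $x_0=\beta$ be adjacent to a void. For small $t$ with $\re t>0$ the function $h(\beta+t^2)$ is harmonic and even in $\im t$, and it vanishes on $\re t=0$. By Schwarz reflection it is the real part of an odd power series $c_1t+c_3t^3+\dots$ with real coefficients. For $x<\beta$, \eqref{normal} then gives
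\[
\pi\sigma(x)=\tfrac12c_1(\beta-x)^{-1/2}-\tfrac32c_3(\beta-x)^{1/2}+\dots,
\]
so $c_1=0$ and $c_3=-\frac23\pi B(\beta)$. Consequently, in the upper half disc,
\[
nh=-\tfrac23\re\zeta^{3/2},\qquad\zeta(z)=\kappa n^{2/3}(z-\beta)\big(1+O(z-\beta)\big).
\]
Here $n^{-2/3}\zeta$ is a fixed conformal map of $\Delta$, real on the real axis, so $0<\arg\zeta<\pi$ in the upper half disc. Take
\[
u_0=\sqrt\pi\begin{pmatrix}n^{1/6}\Ai(\zeta)\\n^{-1/6}\Ai'(\zeta)\end{pmatrix},\qquad
v_0=\sqrt\pi\begin{pmatrix}n^{1/6}\Bi(\zeta)\\n^{-1/6}\Bi'(\zeta)\end{pmatrix}.
\]
This pair is admissible by Fact \ref{airy}, because $(e^{-2\pi i/3}\zeta)^{3/2}=-\zeta^{3/2}$ and
\[
n^{1/6}(1+|\zeta|)^{-1/4}\le C|\im z|^{-1/4},\qquad n^{-1/6}(1+|\zeta|)^{1/4}\le C .
\]
For nodes within a small fixed distance $r$ of $\beta$, Lemma \ref{compare} gives
\begin{equation}\label{airyraw}
K^\pm(x,y)=\frac{\zeta(x)-\zeta(y)}{n\sqrt{\rho(x)\rho(y)}\,(x-y)}\,A(\zeta(x),\zeta(y))+O\left(\frac{|u_0(x)||u_0(y)|}n\right).
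\end{equation}

Let $\xi=\kappa n^{2/3}(x-\beta)$ and $\xi'=\kappa n^{2/3}(y-\beta)$ be bounded below. The factor in front of $A$ is $\varepsilon_n(1+O(n^{-2/3}(|\xi|+|\xi'|)))$. Moreover $\zeta(x)=\xi+O(n^{-2/3}\xi^2)$, and $\zeta(x)$ lies between $\xi/2$ and $2\xi$ if $r$ is small. For real arguments bounded below, Fact \ref{airy} shows that $|u_0|=O(n^{1/6}e^{-4\zeta})$, and that $A(\zeta,\zeta')$ and its first derivatives are $O(e^{-4\zeta-4\zeta'})$. Hence
\begin{equation}\label{airyfinal}
K^\pm(x,y)=\varepsilon_n\left(A(\xi,\xi')+O\left(n^{-1/3}e^{-\xi-\xi'}\right)\right),\qquad x,y\in[\beta-Mn^{-2/3},\beta+r].
\end{equation}
Taking determinants proves the void case.

In the saturated case, \eqref{airyfinal} holds for the kernel of the holes. So $x_j$ is a hole with probability $\varepsilon_nA(\xi_j,\xi_j)+O(n^{-2/3})$, and two given nodes are both holes with probability $O(n^{-2/3})$. The Bonferroni inequalities finish the proof.
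\end{proof}

For later use, note that $A(\zeta,\zeta)=\Ai'(\zeta)^2-\zeta\Ai(\zeta)^2=O((1+|\zeta|)^{1/2})$ and $|u_0|=O(n^{1/6})$ on the whole diameter. So \eqref{airyraw} also gives, at an edge adjacent to a void,
\begin{equation}\label{edgedensity}
K^\pm(x,x)=O\left(n^{-1/3}+|x-\beta|^{1/2}\right),\qquad|x-\beta|\le r .
\end{equation}

\begin{proof}[Proof of Theorem \ref{tw}]
By duality it suffices to treat a process with kernel $K^+$ or $K^-$ when $(\beta,b)$ is a void. By \eqref{gapbound}, the expected number of points in $[\beta+r,b]$ is at most $Cn^{-1}\sum e^{-n\Phi(x)-\eta_n(x)}$, summed over the nodes in that interval. The summands are bounded by \eqref{onesided}, and they tend to zero uniformly on $[\beta+r,b']$ for each $b'<b$. So this expectation tends to zero.

Let $W$ be the set of nodes in $(\beta+s\kappa^{-1}n^{-2/3},\beta+r]$. The probability that $W$ contains no point is
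\[
\sum_{m\ge0}\frac{(-1)^m}{m!}\sum_{x_1,\dots,x_m\in W}\det\big(K^\pm(x_i,x_j)\big)_{i,j\le m}.
\]
In the variable $\xi$ the nodes have spacing $\asymp\varepsilon_n$, and spacing $\varepsilon_n(1+o(1))$ on bounded sets. By \eqref{airyfinal} and Hadamard's inequality, each determinant lies between $0$ and $\prod_jC\varepsilon_ne^{-2\xi_j}$. Thus the inner sum is at most $C^m$. By \eqref{airyfinal} and the same bound it converges, as a Riemann sum, to $\int_{[s,\infty)^m}\det(A(\xi_i,\xi_j))\,\dd\xi$. Dominated convergence gives the Fredholm series of $\det(\mathbb I-A|_{[s,\infty)})$.
\end{proof}

\section{Proofs of the half-hexagon statements}\label{hexproofs}
We check the assumptions of Section \ref{assumptions} directly, with the notation of Section \ref{tilings}.

\subsection{The weight}
By \eqref{regime} we have $n=2bk+O(1)$ and $n'=2ak+O(1)$, so $2k=cn+O(1)$ with $c=1/b\in(0,1)$. In the variable $x=2bz/n$, the nodes of Fact \ref{law} are exactly those of the density $\rho\equiv1/(2b)$. The product of the first two gamma factors in Fact \ref{law} is a constant multiple of $|\Pi'(x)|$. Stirling's formula for the other two shows that, up to a constant factor, $w$ has the form \eqref{weight} with
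\[
V(x)=\rho\,\big((a+x)\log(a+x)+(a-x)\log(a-x)\big).
\]
Here $\eta_n$ is $O(\log n)$ on $X$, and it is analytic and uniformly bounded near each compact subset of $(-a,a)$. Thus on $(-b,b)$
\begin{equation}\label{field}
(V+U_\rho)'(x)=\rho\log\frac{(a+x)(b+x)}{(a-x)(b-x)}.
\end{equation}

\subsection{The equilibrium measure}
The equilibrium measure for these weights was computed in \cite[Theorem 2.17]{BKMM}. In the symmetric case it can be verified quickly. Expanding the definitions gives
\[
s_a^2=a^2-\beta^2,\qquad s_b^2=b^2-\beta^2,\qquad s_a+s_b=\lambda=a+b-2 .
\]
Also $s_a>0$, and $s_b$ has the sign of $\tau-\tau_0$. In particular $0<\beta<b\le a$. From \eqref{density},
\[
\sin\pi q(x)=\frac{\lambda\sqrt{\beta^2-x^2}}{\sqrt{(a^2-x^2)(b^2-x^2)}},\qquad|x|<\beta .
\]
So $0<q<1$ on $(-\beta,\beta)$, and $q$ meets its constant value outside like a square root.

Let $\chi(z)=\sqrt{z^2-\beta^2}$ be the branch which maps the upper half plane into itself. With principal logarithms, put
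\[
\Lambda(z)=\log(z+a)+\log(z+b)-\log(\chi(z)+s_a)-\log(\chi(z)+s_b),\qquad\im z>0 .
\]
For $|x|<\beta$ we have $\chi(x)=i\sqrt{\beta^2-x^2}$. For $|x|>\beta$ the value $\chi(x)$ is real, and $\chi(x)+s_a<0$ exactly when $x<-a$. Likewise $\chi(x)+s_b<0$ exactly when $x<-b$ if $s_b>0$, and exactly when $x<b$ if $s_b<0$. So, apart from finitely many points, the bounded harmonic function $\im\Lambda$ has boundary values $-\pi q$ on $[-b,b]$ and $0$ elsewhere. At infinity $\Lambda(z)=2/z+O(z^{-2})$. It follows that
\[
\Lambda(z)=\int_{-b}^b\frac{q(t)}{z-t}\,\dd t,\qquad\int_{-b}^bq=2 .
\]
Hence $\sigma=\rho q$ has mass $c$, and $U_\sigma'=\rho\re\Lambda$. With \eqref{field} and the identities $a^2-x^2=s_a^2-\chi^2$ and $b^2-x^2=s_b^2-\chi^2$, we obtain
\[
\Phi'=\rho\log\left|\frac{(s_a+\chi)(s_b+\chi)}{(s_a-\chi)(s_b-\chi)}\right| .
\]
On $(-\beta,\beta)$ this vanishes, as $\chi$ is imaginary, and we choose $l$ so that $\Phi=0$ there. On $(\beta,b)$ it equals $2\rho(\artanh(\chi/s_a)+\artanh(\chi/s_b))$. This has the sign of $1/s_a+1/s_b=\lambda/(s_as_b)$. So the even function $\Phi$ has the sign of $\tau-\tau_0$ for $\beta<|x|\le b$. All assumptions of Section \ref{assumptions} now hold, in the weaker form given in the remark there.

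\begin{proof}[Proof of Theorems \ref{hex} and \ref{hexwall}]
The theorems of Section \ref{statements} apply in the variable $x=2bz/n$. The rescaled height $z/k$ differs from $x$ by a factor $1+O(1/k)$, the same for all nodes. In Theorem \ref{band} this changes the $\xi_j$ by a common bounded shift, which is zero at the wall, plus $O(1/k)$. The kernel $S$ is invariant under common shifts. At the edge the $\xi_j$ change by $O(k^{-1/3})$, which is within the error terms. In the gap we enlarge $J$ slightly. This proves 1--3 of Theorem \ref{hex}.

The claims on $R_1$ follow from \eqref{sine} for $K^-$ if $0<x<\beta$, from Theorem \ref{gap} if $x>\beta$, and from \eqref{edgedensity} or its dual form if $x=\beta$. Theorem \ref{hexwall} is the first claim of Theorem \ref{wall}. For the lowest path we take $m=0$ and $\mathbb B=\mathbb B(s)$, which indexes exactly the nodes below $s/k$.
\end{proof}

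\noindent
\textbf{Remark.} The constants in Section \ref{proofs} depend only on the bounds for $\sigma$, $\sigma^*$, $\Phi$, $V$ and $\eta_n$ used there. By the explicit formulas above, these are locally uniform in $(\lambda,\tau)$. So if $R/k$ and $\ell/k$ merely converge, the theorems still hold with $\lambda$ and $\tau$ replaced by their exact values $R/k$ and $\sqrt3(\ell-R)/(2k)$.

\section{Conclusion}
Under the assumptions of Section \ref{assumptions}, the local statistics of the ensemble \eqref{ensemble}, with their error terms, follow from the two upper bounds in Lemma \ref{apriori}. The number of bands enters only through the choice of constants in Lemma \ref{discretise}, and saturated regions are handled by duality. The argument does not identify the matrix $E$ of Lemma \ref{compare}. It therefore does not give the asymptotic formulas of \cite{BKMM} for the polynomials themselves, and it shows that the theorems of \cite{Sch} do not need them.

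\end{document}
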